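# Sample Complexity of Harmonic Retrieval Using Optimally Weighted Lifted-Structure Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted lifted-structure (WLi) matrix completion recovers a mixture of $K$ exponentials from a random subset of $N$ samples by minimizing a weighted nuclear norm. We ask how many samples the best weights can save, and how ill-conditioned they must be to do so. Suppose that each component decays or grows by at most $e^{\Gamma}$ over the observation window, and that the penalty has dynamic range at most $e^{A}$. We show that the number of uniformly random samples needed to recover all such mixtures is, up to powers of $\log N$, the smaller of $N$ and
$$K\sqrt{1+\Gamma+\Gamma^2/A}+K^2/A .$$
No separation or incoherence is assumed. The upper bound is attained by the Hankel lifting with explicit diagonal weights that depend only on $N$ and $A$. The lower bound holds for every norm fixed before sampling, and hence for every lifting and all fixed weights. In particular, the unweighted method needs about $K^2+K\Gamma$ samples, the best weights need about $K\sqrt{1+\Gamma}$, and polynomially conditioned weights save only logarithmic factors.

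## 1. Introduction

Mixtures of exponentials model signals in array processing, imaging and magnetic resonance spectroscopy, and often only some of their samples are available. Total variation and atomic norm minimization recover undamped mixtures whose frequencies are separated [2, 3]. The EMaC method of [4] lifts the samples to a Hankel matrix and minimizes its nuclear norm. It needs $O(\mu K\log^4N)$ random samples, where the incoherence $\mu$ depends on the signal and deteriorates with clustering and damping. Incoherence can be dispensed with for Gaussian measurements [5, 6], and [7] gives separation-free guarantees when few samples are missing. Recently, [8] showed that undamped mixtures with arbitrary frequencies can be approximated from a nearly linear number of noisy samples, taken at times chosen by the algorithm.

When the sample locations cannot be chosen, one can change the penalty instead. Row and column weights were used for this purpose in unstructured matrix completion in [9]. Bokaei, Razavikia, Rini, Amini and Behrouzi [1] carried the idea to lifted structures and observed improved phase transitions. Their guarantee is expressed through leverage scores of the unknown signal, so it does not say how much weighting can gain over a whole class of signals. To our knowledge, this question has not been studied, and no lower bound valid for all weights is known.

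*Contributions:* We answer the question up to logarithmic factors. The results are summarized below, with each entry capped at $N$.

| Penalty | Necessary and sufficient number of samples |
|---|---|
| Unweighted Hankel (EMaC) | $K^2+K\Gamma$ |
| Best norm of dynamic range at most $e^A$ | $K\sqrt{1+\Gamma+\Gamma^2/A}+K^2/A$ |
| Best norm | $K\sqrt{1+\Gamma}$ |

The upper bound has two ingredients. The first is a recovery guarantee for all log-concave diagonal weights. The second is a bound on the largest leverage score of an arbitrary damped mixture under one particular taper. The closest earlier results are the leverage bounds for undamped mixtures under the uniform, Gaussian and Laplace measures [10, 11, 12], and the extrapolation bound of [13]. The lower bound averages over modulations to reduce an arbitrary norm to a sequence of $N$ numbers. Its term $K^2/A$ is a counterpart of the classical conflict between sample size and conditioning for polynomials on equispaced grids [14, 15].

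*Organization:* Sections 2 and 3 describe the penalties and the signals. Section 4 gives the recovery programs and our weights. The main results are in Section 5, and Section 6 concludes. The proofs are in the appendices.

*Notations:* We write $[n]=\{1,\dots,n\}$, and $\mathbf e_n$ is a canonical basis vector. The Frobenius and nuclear norms are $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$, and $\kappa(\cdot)$ is the spectral condition number. Throughout, $N=2d-1$ exceeds a sufficiently large absolute constant, and $L=\log N$. The letters $c,C$ denote positive absolute constants, which may change from line to line unless they carry a subscript. We write $u\asymp v$ when $cv\le u\le Cv$.

## 2. Lifting operator and dynamic range

A lifting operator $\mathscr L$ copies the entries of a vector into disjoint sets of positions of a matrix [1]. The Hankel, Toeplitz, wrap-around Hankel and double-Hankel structures are examples. Our upper bound uses only the square Hankel lifting
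$$[\mathscr H(\mathbf g)]_{ij}=g_{i+j-1},\qquad i,j\in[d].$$
Our lower bound covers the following larger class.

**Definition 1.** A *penalty* is a norm $F$ on $\mathbb C^N$, regarded as a real vector space. Its *sample costs* and its *dynamic range* are
$$\alpha_n=\max_{|u|=1}F(u\mathbf e_n),\qquad \operatorname{dr}(F)=\frac{\max_n\alpha_n}{\min_n\alpha_n}.$$

For an injective lifting and invertible weights, $F(\mathbf g)=\|\mathbf W_L\mathscr L(\mathbf g)\mathbf W_R^{\mathsf H}\|_*$ is a penalty. So is the atomic norm. For the Hankel lifting we have
$$\operatorname{dr}(F)\le N\,\kappa(\mathbf W_L)\,\kappa(\mathbf W_R),$$
so a large dynamic range requires ill-conditioned weights.

## 3. Signal Model

Let $1\le K\le N$ and $0\le\Gamma\le N$, and put $\gamma=\Gamma/N$. The class $\mathcal Y(K,\Gamma)$ consists of all vectors
$$y_n=\sum_{k\in[K]}b_kz_k^n,\quad n\in[N],\qquad b_k\in\mathbb C,\quad e^{-\gamma}\le|z_k|\le e^{\gamma}.$$
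The nodes $z_k$ may be arbitrarily close, and coefficients may vanish. The subclass with all $|z_k|\le1$ is denoted by $\mathcal Y^-(K,\Gamma)$.

Each index belongs to the sample set $\Omega\subseteq[N]$ independently with probability $p$. We write $M=pN$ for the expected number of samples. In the noisy setting we observe values $\tilde y_n$ with $|\tilde y_n-y_n|\le\eta$ for $n\in\Omega$.

## 4. Low Rank interpolation

Given a penalty $F$, the missing samples are estimated by
$$\min_{\mathbf g\in\mathbb C^N}F(\mathbf g)\quad\text{s.t.}\quad g_n=y_n\ \ (n\in\Omega),\tag{1}$$
or, in the presence of noise, by
$$\min_{\mathbf g\in\mathbb C^N}F(\mathbf g)\quad\text{s.t.}\quad |g_n-\tilde y_n|\le\eta\ \ (n\in\Omega).\tag{2}$$

### 4.1. Weighted Matrix Completion

Put $\lambda=8L/N$. For $0\le a\le N$, define
$$w_i=\big(1-e^{-\lambda i}\big)^a\big(1-e^{-\lambda(d+1-i)}\big)^a,\qquad \mathbf W=\operatorname{diag}(w_1,\dots,w_d),\qquad F_a(\mathbf g)=\|\mathbf W\mathscr H(\mathbf g)\mathbf W\|_*.\tag{3}$$
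These weights are symmetric and log-concave. They are of order one in the middle of the window and fall steeply near its ends. The choice $a=0$ is EMaC.

We have $N^{-a}\le w_i\le1$ and $\alpha_n=\sum_{i+j=n+1}w_iw_j$, so $\operatorname{dr}(F_a)\le N^{2a+1}$. Given $A\in[L,\infty]$, we take
$$a=\min\Big\{N,\frac{A-L}{2L}\Big\}\ \text{ if this is at least }C_1L,\qquad a=0\ \text{ otherwise},\tag{4}$$
where $C_1$ is the constant of Lemma 3. In both cases $\operatorname{dr}(F_a)\le e^A$.

## 5. Theoretical Guarantees and Main results

For $A\in[L,\infty]$, with $1/\infty=0$, set
$$\Phi=K\sqrt{1+\Gamma+\frac{\Gamma^2}{A}}+\frac{K^2}{A}.$$

### 5.1. Recovery Guarantees for Uniform Random Sampling

**Theorem 1.** *Let $F=F_a$ with $a$ as in (4), and suppose that $M\ge C\,\Phi\log^7N$. With probability at least $1-N^{-2}$, every $\mathbf y\in\mathcal Y(K,\Gamma)$ is the unique solution of (1).*

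**Theorem 2.** *On the same event, for every $\mathbf y\in\mathcal Y(K,\Gamma)$ and all noise bounded by $\eta$, every solution $\widehat{\mathbf y}$ of (2) satisfies*
$$\tfrac1N\,\|\mathbf W\mathscr H(\widehat{\mathbf y}-\mathbf y)\mathbf W\|_*\le C\sqrt M\,\eta .$$

**Proof.** Both theorems are proved in Appendix A. ∎

**Remark 1.** The weights do not depend on $K$, $\Gamma$, $\Omega$ or the data. As in [1], the error in Theorem 2 is weighted, so the bound is weak near the ends of the window.

### 5.2. Limits of Adjusting the Weight Matrices

The next theorem shows that no other fixed penalty does substantially better.

**Theorem 3.** *Let $F$ be any penalty with $\operatorname{dr}(F)\le e^A$, chosen independently of $\Omega$. The probability that every $\mathbf y\in\mathcal Y^-(K,\Gamma)$ is a solution of (1) is at most*
$$p+\frac{CM\log N}{\Phi}.$$

**Proof.** See Appendix B. ∎

**Corollary 1.** *Let $M^\star$ be the infimum of those $M$ for which some penalty of dynamic range at most $e^A$ recovers all of $\mathcal Y(K,\Gamma)$ through (1) with probability at least $1/2$. Then*
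$$c\min\{N,\ \Phi/\log N\}\le M^\star\le\min\{N,\ C\Phi\log^7N\}.$$
*The same bounds hold for $\mathcal Y^-(K,\Gamma)$. With $A=\log N$, they hold for EMaC itself.*

This follows at once from Theorems 1 and 3, since recovery is trivial for $p=1$. The unrestricted rate $K\sqrt{1+\Gamma}$ is reached as soon as $A\ge K+\Gamma$.

The weights in [1] are tuned after $\Omega$ is seen. Part of the lower bound survives any such tuning.

**Theorem 4.** *Let $L\le A<\infty$. With probability at least*
$$1-p-\frac{CAM\log N}{K(K+\Gamma)},$$
*there is one signal in $\mathcal Y^-(K,\Gamma)$ that fails to solve (1) for every penalty $\|\mathbf W_L\mathscr H(\cdot)\mathbf W_R^{\mathsf H}\|_*$ with $N\kappa(\mathbf W_L)\kappa(\mathbf W_R)\le e^A$.*

**Proof.** See Appendix B. ∎

**Remark 2.** Theorem 4 allows non-diagonal weights that depend on $\Omega$, on the data, and even on the true signal. Thus Hankel weights of condition number $N^{O(1)}$ improve on the worst-case sample complexity of EMaC by at most logarithmic factors. For undamped signals, adaptive weights obey the same law $K+K^2/A$ as fixed ones, since fewer than $K$ samples never determine the signal.

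## 6. Conclusion

We determined, up to logarithmic factors, how the sample complexity of weighted harmonic retrieval depends on the number of components, the damping and the dynamic range. One explicit taper of the Hankel matrix is optimal in this sense among all norms.

The lower bounds concern recovery of the whole class, and the hard signal depends on $\Omega$. We have not optimized the constants or the logarithms. It remains open whether adaptive weights of unrestricted condition number can remove the factor $\sqrt\Gamma$.

## Appendix A. Proof of Theorems 1 and 2

Expand $\mathbf g\in\mathbb C^N$ as $g_n=\sum_{l\in[N]}\hat g_le^{2\pi\mathrm iln/N}$, so that $\|\mathbf g\|_2=\sqrt N\|\hat{\mathbf g}\|_2$. Call $\Omega$ *$s$-admissible* if
$$\|\hat{\mathbf g}\|_2\le s^{-1/2}\|\hat{\mathbf g}\|_1+2\max_{n\in\Omega}|g_n|\qquad\text{for all }\mathbf g\in\mathbb C^N.\tag{5}$$
This standard property from on-grid compressed sensing is all that we need from $\Omega$.

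**Lemma 1.** *If $s\ge1$ and $M\ge CsL^3$, then $\Omega$ is $s$-admissible with probability at least $1-N^{-2}$.*

**Proof.** We use the following special case of [16, Theorem 1.1]. Let $n_1,\dots,n_m$ be independent and uniform on $[N]$, with $m\ge Cs\log(eN)\log^2(2s)$. Then, with probability at least $1-2e^{-cm/s}$,
$$\frac1m\sum_{r}|g_{n_r}|^2\ge\frac12\quad\text{whenever }\|\hat{\mathbf g}\|_2=1\text{ and }\|\hat{\mathbf g}\|_1\le\sqrt s .$$
On this event, every set containing $n_1,\dots,n_m$ satisfies (5).

Take $m=\lfloor M/2\rfloor$. We can generate $\Omega$ by first drawing its size, and then drawing uniform indices until that many distinct values have appeared. The size is at least $m$ except with probability $e^{-M/8}$, and in that case $\Omega$ contains the first $m$ draws. ∎

The other two ingredients are deterministic.

**Lemma 2.** *Let $0<w_i\le1$ be any log-concave sequence, and let $\mathbf W=\operatorname{diag}(w_i)$. Let $\Omega$ be $s$-admissible, and let $\mathbf P$ be an orthogonal projection on $\mathbb C^d$ whose diagonal entries are at most $\nu$. For every $\mathbf h\in\mathbb C^N$, the matrix $\mathbf X=\mathbf W\mathscr H(\mathbf h)\mathbf W$ satisfies*
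$$\|\mathbf P\mathbf X\|_*\le C\sqrt{N\nu}\,\Big(s^{-1/2}\|\mathbf X\|_*+N\max_{n\in\Omega}|h_n|\Big).$$

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. Let $w$ be given by (3), and let $f(t)=\sum_{k\in[K]}b_kz_k^t$ with $e^{-\gamma}\le|z_k|\le e^\gamma$. Then*
$$\max_{x\in[d]}w_x^2|f(x)|^2\le\nu_a\sum_{i\in[d]}w_i^2|f(i)|^2,$$
*where $N\nu_0=CK(KL^2+\Gamma)$ and*
$$N\nu_a=C\Big(KL^2+K\sqrt{L\Gamma+\Gamma^2/a}+K^2L^3/a\Big)\qquad\text{for }C_1L\le a\le N.$$

**Proof of Theorems 1 and 2.** The choice (4) gives $N\nu_a\le CL^4\Phi$, as one checks in three cases:

- If $a=0$, then $A\le CL^2$.
- If $0<a<N$, then $a\ge A/(4L)$.
- If $a=N$, then $\Gamma^2/a\le\Gamma$ and $K^2/a\le K$.

By Lemma 1, we may therefore assume that $\Omega$ is $s$-admissible, with $s$ a large constant multiple of $N\nu_a$.

Let $\mathbf Y=\mathbf W\mathscr H(\mathbf y)\mathbf W$, and let $\mathbf P$ project onto its column space. Every vector in that space has the form $(w_if(i))_i$ with $f$ as in Lemma 3. Hence the diagonal entries of $\mathbf P$, which are the row leverage scores of $\mathbf Y$, are at most $\nu_a$.

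Let $\widehat{\mathbf y}=\mathbf y+\mathbf h$ solve (2), so that $|h_n|\le2\eta$ on $\Omega$. Put $\mathbf X=\mathbf W\mathscr H(\mathbf h)\mathbf W$ and $\mathbf X_0=(\mathbf I-\mathbf P)\mathbf X(\mathbf I-\mathbf P)^{\mathsf T}$. Since $\mathbf X$ and $\mathbf Y$ are symmetric,
$$\|\mathbf X-\mathbf X_0\|_*\le2\|\mathbf P\mathbf X\|_*,\qquad \|\mathbf Y+\mathbf X_0\|_*=\|\mathbf Y\|_*+\|\mathbf X_0\|_* .$$
It follows that
$$\|\mathbf Y\|_*\ge\|\mathbf Y+\mathbf X\|_*\ge\|\mathbf Y\|_*+\|\mathbf X\|_*-4\|\mathbf P\mathbf X\|_*.$$
Lemma 2 now gives $\|\mathbf X\|_*\le\frac12\|\mathbf X\|_*+CN\sqrt{N\nu_a}\,\eta$. As $N\nu_a\le M$, this proves Theorem 2. Taking $\eta=0$ proves Theorem 1. ∎

### A.1. Proof of Lemma 2

We cut the index set into pieces on which the weight is nearly exponential. On each piece, the nuclear norm controls an $\ell_1$ norm of Fourier coefficients. This parallels the descriptions of trace-class Hankel operators by Peller and Rochberg [17, 18].

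*Local widths.* Let $\phi=-\log w$, extended linearly between integers to a convex function. Call an integer interval in $[d]$ *flat* if $\phi$ is within $1$ of some affine function on it. Intervals with at most two points are flat, and so are subintervals of flat intervals.

For $n\in[N]$, let $\omega_n$ be the largest size of a flat interval centered at $t_n=(n+1)/2$. Deleting an endpoint of such an interval shows that $|\omega_{n+1}-\omega_n|\le1$.

Put $\bar w_n=\max_{i+j=n+1}w_iw_j=e^{-2\phi(t_n)}$. We claim that
$$w_iw_j\le\bar w_n\,e^{1-|i-t_n|/\omega_n}\qquad(i+j=n+1).\tag{6}$$
This is clear if $|i-t_n|\le\omega_n$. Otherwise, the interval with endpoints $t_n\pm(\omega_n+1)/2$ lies in $[d]$ and is not flat. Subtract from $\phi$ a supporting line at $t_n$. The resulting nonnegative convex function $\psi$ vanishes at $t_n$ and exceeds $1$ at one of these endpoints. Hence $\psi(i)+\psi(j)\ge|i-t_n|/\omega_n$, which gives (6).

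*A partition.* Starting from $m=1$, partition $[N]$ into consecutive intervals
$$J=\{m,\dots,m+\lfloor\omega_m/4\rfloor\}.$$
They stay inside $[N]$ because $m+\omega_m-1\le N$. Since $|J|\ge\omega_m/4$, we have $\sum_J\omega_m\le4N$.

Let $I_J$ be the smallest integer interval centered at $t_m$ whose size $b$ is at least $\omega_m/2$. It is flat, and
$$b-1\le\min\{\omega_m-1,\ \omega_m/2+1\}\le\tfrac34\omega_m.$$
If $i\in I_J$, then $|2i-1-m|\le\frac34\omega_m$, and so $\omega_m/4\le\omega_{2i-1}\le2\omega_m$. Thus $J$ has at least $\omega_{2i-1}/8$ points and lies within distance $4\omega_{2i-1}$ of $2i-1$. Each $i$ therefore belongs to at most $72$ of the intervals $I_J$.

Write $\mathbf X[I]$ for the principal submatrix on $I$. Applying the Cauchy–Schwarz inequality to each term of the singular value decomposition of $\mathbf X$, we obtain
$$\sum_J\|\mathbf X[I_J]\|_*\le72\|\mathbf X\|_*.\tag{7}$$

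*One piece.* Fix $J$. On $I_J$ we can write $w_i=\theta_ie^{\mu_0+\mu_1i}$ with $e^{-1}\le\theta_i\le e$. Define
$$\tilde h_n=e^{2\mu_0+\mu_1(n+1)}h_n,\qquad \mathbf G=[\tilde h_{i+j-1}]_{i,j\in I_J},\qquad g_n=\Big(1-\frac{|n-m|}{b}\Big)_+\tilde h_n .$$
Then $\|\mathbf G\|_*\le e^2\|\mathbf X[I_J]\|_*$ and $|g_n|\le e^2|h_n|$. For $n\in J$, the triangular factor is at least $1/2$, and the central entries of the $n$th antidiagonal lie in $I_J\times I_J$. Hence $\bar w_n|h_n|\le2e^2|g_n|$ for $n\in J$.

The value $\tilde h_n$ occurs $(b-|n-m|)_+$ times in $\mathbf G$. With $\mathbf v_l=(e^{-2\pi\mathrm ili/N})_{i\in I_J}$, this gives $|\hat g_l|=|\mathbf v_l^{\mathsf T}\mathbf G\mathbf v_l|/(Nb)$. We also have $\sum_l|\mathbf v_l^{\mathsf T}\mathbf u|^2=N\|\mathbf u\|_2^2$ for every $\mathbf u$. The singular value decomposition of $\mathbf G$ therefore yields
$$\|\hat{\mathbf g}\|_1\le\|\mathbf G\|_*/b\le C\|\mathbf X[I_J]\|_*/\omega_m.\tag{8}$$

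Let $\mathbf X_J$ be the part of $\mathbf X$ on the antidiagonals $n\in J$, and let $\mathbf D=\operatorname{diag}(e^{-|i-t_m|/(2\omega_m)})_{i\in[d]}$. Then $\|\mathbf P\mathbf D\|_{\rm F}^2\le C\nu\omega_m$. For $n\in J$ we have $\omega_n\le\frac54\omega_m$ and $|t_n-t_m|\le\omega_m/8$, so (6) gives $\|\mathbf D^{-1}\mathbf X_J\|_{\rm F}^2\le C\omega_m\|\mathbf g\|_2^2$. By (5) and (8),
$$\|\mathbf P\mathbf X_J\|_*\le\|\mathbf P\mathbf D\|_{\rm F}\|\mathbf D^{-1}\mathbf X_J\|_{\rm F}\le C\sqrt{N\nu}\,\omega_m\|\hat{\mathbf g}\|_2\le C\sqrt{N\nu}\Big(\frac{\|\mathbf X[I_J]\|_*}{\sqrt s}+\omega_m\max_{n\in\Omega}|h_n|\Big).$$
Summing over $J$ and using (7) completes the proof. ∎

### A.2. Some auxiliary lemmas

The first lemma is the discrete form of a known interior bound; see [10, 11].

**Lemma 4.** *If $u$ is a sum of $K$ exponentials with nonzero nodes, then for every integer $\ell\ge0$,*
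$$|u(0)|^2\le\frac K{\ell+1}\sum_{|t|\le\ell}|u(t)|^2.$$

**Proof.** Restrict the span of the $K$ exponentials to $\{0,\dots,\ell\}$. The orthogonal projection onto this space has trace at most $K$, so its diagonal entry at some $t_0$ is at most $K/(\ell+1)$. Apply the resulting bound on the value at $t_0$ to $u(\cdot-t_0)$. ∎

From now on, assume without loss of generality that the nodes are distinct, and let $E$ be the span of the sequences $(z_k^t)_{t\in\mathbb Z}$. Put
$$\tau=C_0L^2/N,\qquad\tau_k=7\gamma+k\tau,\qquad\Delta=K(\gamma+K\tau),$$
where $C_0$ is fixed in Lemma 5. We assume $K\tau\le1$, since otherwise the bounds in Lemma 3 exceed $1$ and are trivial.

Consider a point $z=e^{-\sigma+\mathrm i\xi}$ with $\sigma>0$ and $4\gamma\le\sigma\le200$. Let $\vartheta_k\in[0,\pi]$ be the angular distance from $\xi$ to $\arg z_k$. Both $|\bar zz_k|$ and $|z/z_k|$ lie in $[e^{-5\sigma/4},e^{-3\sigma/4}]$, so
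$$|1-\bar zz_k|\asymp|z_k-z|\asymp\sigma+\vartheta_k.\tag{9}$$
Fix an absolute constant $C_*\ge8$ such that $3(\sigma+\vartheta_k)\le C_*|1-\bar zz_k|$ for all such points.

We next construct a short annihilating filter whose response at a prescribed point is not too small. Its factors resemble the first-order filters used in [13]. Here their bandwidths grow with $k$, and their poles are adapted to the prescribed point.

**Lemma 5.** *Let $|z|<1$ and $D_k=|1-\bar zz_k|$, and suppose that $\tau_k\le C_*D_k$ for all $k$. Put*
$$\beta(\zeta)=\frac{\zeta-z}{1-\bar z\zeta},\qquad\epsilon_k=\frac{\tau_k(1-|z|^2)}{D_k^2}.$$
*If $C_0$ is large enough, there is a polynomial $Q$ of degree at most $N/8$ that vanishes at every $z_k$ and satisfies, for $|\zeta|\le1$,*
$$1\le\frac1{|Q(\zeta)|}\le e^{3/N}\prod_k\Big(1+\frac{2\epsilon_k}{|\beta(\zeta)-\beta(z_k)|}\Big).$$

**Proof.** Write $\varrho=1-|z|^2$ and $\beta_k=\beta(z_k)$. Since $|1-|z_k|^2|\le7\gamma$,
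$$\big|1-|\beta_k|\big|\le\big|1-|\beta_k|^2\big|=\varrho\,\big|1-|z_k|^2\big|/D_k^2<\epsilon_k.$$
Let $\beta_k'$ be the point of modulus $1+\epsilon_k$ on a ray from $0$ through $\beta_k$. Then $0<|\beta_k'-\beta_k|\le2\epsilon_k$. The midpoint of $\beta_k$ and $\beta_k'$ has modulus at least $1$, so every point of the closed unit disc is at least as close to $\beta_k$ as to $\beta_k'$. Hence the Möbius map
$$q_k(\zeta)=\frac{\beta(\zeta)-\beta_k}{\beta(\zeta)-\beta_k'}$$
vanishes at $z_k$ and satisfies $1\le|q_k(\zeta)|^{-1}\le1+2\epsilon_k/|\beta(\zeta)-\beta_k|$ on the closed disc.

Its pole is $z_k'=(\beta_k'+z)/(1+\bar z\beta_k')$, possibly infinite. Since $|1+\bar z\beta_k|=\varrho/D_k$,
$$|z_k'|^2-1=\frac{\varrho(|\beta_k'|^2-1)}{|1+\bar z\beta_k'|^2}\ge\frac{2\varrho\epsilon_k}{(\varrho/D_k+2\epsilon_k)^2}=\frac{2\tau_k}{(1+2\tau_k/D_k)^2}\ge ck\tau .$$
As $k\tau\le1$, there are positive integers $m_k\le CL/(k\tau)$ with $|z_k'|^{-m_k}\le N^{-2}$, where $C$ does not depend on $C_0$. Set
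$$Q(\zeta)=\prod_kq_k(\zeta)\,\frac{1-(\zeta/z_k')^{m_k}}{1+N^{-2}}.$$
The poles cancel, and the stated inequalities follow. Finally, $\deg Q\le\sum_km_k\le CL^2/\tau\le N/8$ when $C_0$ is large. ∎

Let $S$ be the shift on $E$, given by $(Sf)(t)=f(t+1)$, and let $R(\zeta)=(S-\zeta)^{-1}$. Equip $E$ with the norm $\|f\|_w=\max_{i\in[d]}w_i|f(i)|$, where $w$ is given by (3). Operator norms below refer to this norm.

**Lemma 6.** *Let $z=e^{-\sigma+\mathrm i\xi}$ be as in (9), and number the nodes so that $\vartheta_1\le\dots\le\vartheta_K$. Suppose that $\sigma+\vartheta_k\ge k\tau$ for all $k$, and put*
$$\Psi=\sum_{k}\frac{(\gamma+k\tau)\,\sigma}{(\sigma+\vartheta_k)^2}.$$
*There are absolute constants $c_3\le1/200$ and $C_3$ such that $R$ is analytic on the disc $|\zeta-z|\le c_3\sigma$ and satisfies $\|R(\zeta)\|\le N^2e^{C_3\Psi}$ there.*

**Proof.** We have $\tau_k\le3(\sigma+\vartheta_k)$, so Lemma 5 provides a polynomial $Q(\zeta)=\sum_tQ_t\zeta^t$. By (9), $|\beta(z_k)|\ge c$. For small $c_3$, every $\zeta$ in the disc satisfies $|z|/2\le|\zeta|<1$ and $|\beta(\zeta)|\le|\zeta-z|/(1-|z|)\le c/2$. Since $\sum_k\epsilon_k\le C\Psi$, we obtain
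$$|Q(\zeta)|\ge\tfrac12e^{-C\Psi}.\tag{10}$$
In particular, the disc contains no node.

Let $f\in E$ and $g=(S-\zeta)f$, with $\|g\|_w\le1$. Let $i_0$ maximize the log-concave sequence $w_i|\zeta|^i$. By the symmetry of $w$, we have $i_0\le(d+1)/2$. Solving the recurrence gives $f(i)=f(i_0)\zeta^{i-i_0}+r(i)$, where
$$r(i)=\sum_{t=i_0}^{i-1}\zeta^{i-1-t}g(t)\quad(i\ge i_0),\qquad r(i)=-\sum_{t=i}^{i_0-1}\zeta^{i-1-t}g(t)\quad(i<i_0).$$
In both sums $t$ lies between $i_0$ and $i$, so $w_i|\zeta|^i\le w_t|\zeta|^t$. Therefore $w_i|r(i)|\le d/|\zeta|\le CN$ for all $i\in[d]$.

For $0\le t\le N/8$ we have $w_{i_0+t}\ge w_{i_0}/16$. Indeed, $w$ is nondecreasing up to the center, and $w_i\ge(1-1/N)^{2N}\ge1/16$ whenever $N/8\le i\le d+1-N/8$.

Since $Q(S)f=0$, we have $f(i_0)Q(\zeta)=-\sum_tQ_tr(i_0+t)$. Parseval's identity gives $\sum_t|Q_t|^2\le1$, and so
$$w_{i_0}|f(i_0)|\,|Q(\zeta)|\le CN^{3/2}.$$
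Finally, $\|f\|_w\le w_{i_0}|f(i_0)|+CN$, and (10) finishes the proof. ∎

### A.3. Proof of Lemma 3

Normalize $\sum_iw_i^2|f(i)|^2=1$, so that $\|f\|_w\le1$. Reflection about the center preserves $w$ and replaces $z_k$ by $1/z_k$. We may therefore assume $x\le(d+1)/2$.

*The unweighted case.* Apply Lemma 5 with $z=0$. It gives $|Q_0|^{-1}\le e^{C\Delta}$ and $\sum_t|Q_t|^2\le1$. From $Q_0f(x)=-\sum_{t\ge1}Q_tf(x+t)$ we get
$$|f(x)|^2\le\min\{1,\ |Q_0|^{-2}-1\}\le C\Delta,$$
which is the claim for $a=0$.

*Local shape of the weight.* Now let $C_1L\le a\le N$. For real $t>0$, define
$$\sigma(t)=\frac{a\lambda}{e^{\lambda t}-1},\qquad\delta(t)=\frac{1-e^{-\lambda t}}{\lambda},\qquad B(t)=\sigma(t)\delta(t)=ae^{-\lambda t}.$$
We write $\sigma,\delta,B$ for their values at $x$. The function $\delta(\cdot)$ is increasing and $1$-Lipschitz, and
$$\tfrac12\le\delta\le\min\{x,1/\lambda\},\qquad\frac1\delta=\lambda+\frac\sigma a,\qquad\frac1B=\frac\lambda\sigma+\frac1a.\tag{11}$$

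Extend $w$ to real arguments by (3). Then $(\log w)'(t)=\sigma(t)-\sigma(d+1-t)$, and $\sigma(d+1-t)\le\lambda$ for $t\le(d+1)/2$. Moreover, $|\sigma'(t)|=B(t)/\delta(t)^2$ is decreasing, and it is at most $7B/\delta^2$ at $t=x-\delta/2$. Thus $|(\log w)''|\le14B/\delta^2$ within distance $\delta/2$ of $x$. Taylor's formula gives
$$w_xe^{\sigma t}\le w_{x+t}\,e^{1+7Bt^2/\delta^2}\qquad(|t|\le\delta/2).\tag{12}$$

Put $u(t)=w_xe^{\sigma t}f(x+t)$. We must show that $|u(0)|^2\le\nu_a$. Let $C_2$ be a large constant, chosen below, and set $C_1=2C_2$.

**Case 1: $B\le C_2L$ or $\sigma<4\gamma$.** Lemma 4 with $\ell=\lfloor\delta/(2\sqrt{1+B})\rfloor$, together with (12), gives
$$|u(0)|^2\le CK\sqrt{1+B}/\delta.$$
If $B\le C_2L$, then $e^{-\lambda x}\le1/2$ and $1/\delta\le2\lambda$, so the bound is at most $CKL^{3/2}/N$. Otherwise $\sigma<4\gamma$, and (11) gives
$$\frac{1+B}{\delta^2}\le2\Big(\sigma\lambda+\frac{\sigma^2}a\Big)\le\frac{C(L\Gamma+\Gamma^2/a)}{N^2}.$$
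Both bounds suffice.

**Case 2: $B>C_2L$ and $4\gamma\le\sigma\le200$.** We show that a windowed copy of $u$ has negligible spectrum outside a small set.

Put $\ell=\lceil e^4/(c_3\sigma)\rceil$, so that $\ell\le C_4/\sigma$ for an absolute $C_4\ge1$. Put $m=\lfloor B/(56C_4^2)\rfloor$. For large $C_2$,
$$m\asymp B,\qquad m\ge2L,\qquad2m\ell\le\delta/2,\qquad Bm\ell^2/\delta^2\le1/56.\tag{13}$$

Let $\chi$ be the probability mass function of a sum of $m$ independent variables uniform on $\{-\ell,\dots,\ell\}$. It is symmetric and unimodal, and $\chi(0)\ge c/(\ell\sqrt m)$ by Chebyshev's inequality. For $t\ge1$, unimodality and Hoeffding's inequality give $\frac t2\chi(t)\le e^{-t^2/(8m\ell^2)}$. Using this for $|t|\ge\ell\sqrt m$, and $\chi(t)\le\chi(0)$ otherwise, we get
$$\chi(t)\le C\chi(0)e^{-t^2/(8m\ell^2)}\le C\chi(0)e^{-7Bt^2/\delta^2}.$$
By (12), it follows that
$$\sum_t|\chi(t)u(t)|^2\le C\chi(0)^2.\tag{14}$$

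Let $U(\xi)=\sum_t\chi(t)u(t)e^{-\mathrm i\xi t}$ and $z=e^{-\sigma+\mathrm i\xi}$. Summing a geometric series of operators gives
$$U(\xi)=w_x\Big[\Big(\frac1{2\ell+1}\sum_{|t|\le\ell}(S/z)^t\Big)^mf\Big](x)=w_x\Big[\Big(\frac{(S/z)^{\ell+1}-(S/z)^{-\ell}}{2\ell+1}\Big)^mz^mR(z)^mf\Big](x).$$
Expanding the last power produces $2^m$ terms $\pm(S/z)^t$ with $|t|\le2m\ell$. By (12) and (13),
$$|U(\xi)|\le\ell^{-m}e^{1+m/2}\|R(z)^m\|.$$

The operator $R(z)^m$ is the Taylor coefficient of order $m-1$ of $R$ at $z$. When Lemma 6 applies, Cauchy's estimate bounds its norm by $N^2e^{C_3\Psi}(c_3\sigma)^{-m}$. If in addition $C_3\Psi\le m$, then
$$|U(\xi)|\le N^2e^{-2m}\le N^{-2}.\tag{15}$$

It remains to measure the set where these two conditions fail. Let $\vartheta_1(\xi)\le\dots\le\vartheta_K(\xi)$ be the ordered angular distances. Put $\rho=(C_5L\tau/\delta)^{1/2}$ with $C_5$ large. Since $1/\delta\ge\lambda$, we have $\rho\ge\tau$. Define
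$$\mathcal E_1=\{\xi:\ \sigma+\vartheta_k(\xi)<k\rho\text{ for some }k\},\qquad\mathcal E_2=\Big\{\xi:\ \sum_k\frac{\gamma\sigma}{(\sigma+\vartheta_k(\xi))^2}>\frac m{2C_3}\Big\}.$$
Outside $\mathcal E_1$, Lemma 6 applies, and
$$\sum_k\frac{k\tau\sigma}{(\sigma+\vartheta_k)^2}\le\frac{2L\tau\sigma}{\rho^2}=\frac{2B}{C_5}\le\frac m{2C_3}.$$
So (15) holds outside $\mathcal E_1\cup\mathcal E_2$.

The sum defining $\mathcal E_2$ has integral at most $2K\gamma$ over the circle. By Markov's inequality and (11),
$$|\mathcal E_2|\le CK\gamma/B\le CK(\lambda+\gamma/a).$$

Each point of $\mathcal E_1$ is the center of an arc of length at most $2k\rho$ that contains the arguments of at least $k$ nodes, for some $k$. The Vitali covering lemma gives $|\mathcal E_1|\le CK\rho$. Moreover, $\mathcal E_1$ is empty unless $\sigma<K\rho$. In that case (11) gives $\rho^2\le C_5L\tau(\lambda+K\rho/a)$, and hence
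$$\rho\le\sqrt{C_5L\tau\lambda}+C_5L\tau K/a.$$
In either case,
$$|\mathcal E_1|\le C(KL^2+K^2L^3/a)/N.$$

Finally, $\chi(0)u(0)=\frac1{2\pi}\int U$ and $\chi(0)\ge1/N$. Apply the Cauchy–Schwarz inequality, Parseval's identity and (14) on $\mathcal E_1\cup\mathcal E_2$, and use (15) elsewhere. This gives
$$|u(0)|^2\le C\big(N^{-2}+|\mathcal E_1|+|\mathcal E_2|\big)\le\nu_a.$$

**Case 3: $B>C_2L$ and $\sigma>200$.** Lemma 6 applies at every point of the circle $|z|=e^{-4}$, with $\Psi\le\Delta$. No node lies inside this circle, so Cauchy's estimate at the origin gives
$$\|S^{-t}\|\le N^2e^{C_3\Delta+4t}\qquad(t\ge1).$$

Take $t=\lceil\delta\rceil\le\min\{2\delta,x\}$. Since $B>1$, we have $x<N/8$, and thus $x+t<(d+1)/2$. On $[x,x+t]$, the function $\sigma(\cdot)$ is at least $e^{-2}B/(3\delta)\ge\sigma/23$. Hence $w_x/w_{x+t}\le e^{2-\sigma t/23}$. Since $\sigma/23-4\ge\sigma/50$,
$$|u(0)|\le\frac{w_x}{w_{x+t}}\|S^{-t}f\|_w\le e^2N^2e^{C_3\Delta-B/50}.$$
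If $C_3\Delta\le B/100$, this is at most $1/N$ for large $C_2$. Otherwise, (11) and $\Delta\le2K$ give
$$1\le\frac{C\Delta}B\le C\Big(K\lambda+\frac\Delta a\Big)\le\frac CN\Big(KL+\frac{K\Gamma+K^2L^2}a\Big)\le\nu_a,$$
and the claim is trivial. ∎

## Appendix B. Proof of Theorems 3 and 4

We write $\mathcal Y^-=\mathcal Y^-(K,\Gamma)$.

### B.1. Some auxiliary lemmas

The first lemma reduces an arbitrary penalty to its sample costs.

**Lemma 7.** *If every $\mathbf y\in\mathcal Y^-$ solves (1), then*
$$\max_{n\in[N]}\alpha_n|y_n|\le\sum_{n\in\Omega}\alpha_n|y_n|\qquad\text{for all }\mathbf y\in\mathcal Y^-.\tag{16}$$

**Proof.** Fix $\mathbf y\in\mathcal Y^-$, an index $n_0$, and a scalar $u$ with $|u|=1$. The signals
$$y_n^{(l)}=ue^{2\pi\mathrm il(n-n_0)/N}y_n,\qquad l\in[N],$$
belong to $\mathcal Y^-$. Setting their unobserved entries to zero gives feasible points, so $F(\mathbf y^{(l)})\le\sum_{n\in\Omega}\alpha_n|y_n|$. The average of these $N$ signals is $uy_{n_0}\mathbf e_{n_0}$. Use the convexity of $F$, and then maximize over $u$ and $n_0$. ∎

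**Lemma 8.** *Let $Z\subset[N]$ with $|Z|<K$, and let $n_0\in[N]\setminus Z$. There is a sum $f$ of at most $K$ undamped exponentials with $f(n_0)=1$, $f=0$ on $Z$, and $|f|\le N$ everywhere.*

**Proof.** Take the rows of the Fourier matrix $[e^{2\pi\mathrm iln/N}]$ indexed by $n\in Z\cup\{n_0\}$. Choose $|Z|+1$ columns whose determinant has maximal modulus. By Cramer's rule, every column is a combination of the chosen ones with coefficients of modulus at most $1$. The indicator of $n_0$ is an average of unimodular multiples of all the columns, so it has such a representation too. These coefficients define $f$. ∎

**Lemma 9.** *Let $L\le A<\infty$. With probability at least $1-p-CLAM/(K(K+\Gamma))$, some $\mathbf y\in\mathcal Y^-$ satisfies*
$$\sum_{n\in\Omega}|y_n|<e^{-A}|y_1|.\tag{17}$$

**Proof.** We give two constructions and use the one with the smaller failure probability. Both require $1\notin\Omega$, which fails with probability $p$.

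*Damping.* Suppose $\Gamma>0$, and let $Z=\{n\in\Omega:0<n-1\le4A/\gamma\}$. By Markov's inequality, $|Z|<K$ except with probability $4AM/(K\Gamma)$. Take $f$ from Lemma 8 with $n_0=1$, and put $y_n=e^{-\gamma(n-1)}f(n)$. Then $y_1=1$, and the left side of (17) is at most $N^2e^{-4A}<e^{-A}$.

*Clustering.* If $K<8A$, apply Lemma 8 with $Z=\Omega$ and $n_0=1$. The condition $|\Omega|<K$ fails with probability at most $M/K\le8AM/K^2$.

If $K\ge8A$, we use a classical polynomial construction; compare [14, 15]. Put $\theta=(4A/K)^2$, $x_n=(n-1)/N$ and $Z=\{n\in\Omega:0<x_n<\theta\}$. Then $|Z|\le A/L$ except with probability $\theta ML/A=16LAM/K^2$. With $T_r$ the Chebyshev polynomial of degree $r=\lceil K/2\rceil$, set
$$P(x)=\frac{T_r\big(\frac{1+\theta-2x}{1-\theta}\big)}{T_r\big(\frac{1+\theta}{1-\theta}\big)}\prod_{n\in Z}\Big(1-\frac x{x_n}\Big).$$
Its degree is less than $K$, it satisfies $P(0)=1$, and it vanishes at $x_n$ for $n\in Z$.

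The denominator is at least $\frac12e^{2r\sqrt\theta}\ge\frac12e^{4A}$. On $[\theta,1]$ we therefore have $|P|\le2e^{-4A}N^{|Z|}\le2e^{-3A}$. Thus the vector $(P(x_n))_n$ satisfies (17).

This vector is the limit, as $\varepsilon\to0$, of the vectors
$$y_n=P\Big(\frac{e^{\mathrm i\varepsilon x_n}-1}{\mathrm i\varepsilon}\Big),$$
each of which is a sum of at most $K$ undamped exponentials. Since (17) is strict, it holds for small $\varepsilon$. ∎

### B.2. Lower bound derivation

**Proof of Theorem 4.** Let $\mathbf y$ satisfy (17), and let $\mathbf g$ equal $\mathbf y$ on $\Omega$ and zero elsewhere. Normalize both weight matrices to have spectral norm $1$. Then
$$F(\mathbf g)\le N\sum_{n\in\Omega}|y_n|<Ne^{-A}|y_1|\le\frac{\|\mathscr H(\mathbf y)\|_*}{\kappa(\mathbf W_L)\kappa(\mathbf W_R)}\le F(\mathbf y).$$
So $\mathbf y$ does not solve (1). ∎

**Proof of Theorem 3.** Let $\Pi$ be the probability that (16) holds. By Lemma 7, it suffices to bound $\Pi$. A signal satisfying (17) violates (16), so Lemma 9 gives $\Pi\le p+CLAM/K^2$ when $A<\infty$. It remains to prove that
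$$\Pi\le p+\frac{CM\sqrt L}{K\sqrt{1+\Gamma+\Gamma^2/A}},\tag{18}$$
since the smaller of these two bounds is at most $p+CLM/\Phi$.

Suppose first that $\Gamma<L$, so that $1+\Gamma+\Gamma^2/A\le3L$. Lemma 8 with $Z=\Omega$ and $n_0=1$ gives $\Pi\le p+M/K$, which proves (18).

Now let $\Gamma\ge L$, and put $G=\min\{\Gamma,A\}\ge L$. We look for a damping rate $\sigma$ at which $\alpha_ne^{-\sigma n}$ is concentrated on a short interval.

Let $n(\sigma)$ be the largest maximizer of $\alpha_ne^{-\sigma n}$. It is nonincreasing in $\sigma$. Comparison with $n=1$ gives $\sigma(n(\sigma)-1)\le A$. Hence, for $\sigma\ge\gamma/2$,
$$0\le n(\sigma)-1\le\min\{N,2A/\gamma\}\le2G/\gamma.$$

Divide $[\gamma/2,\gamma]$ into $q=\lceil\sqrt{G/L}\,\rceil$ intervals of length $2\varepsilon$, where $\varepsilon=\gamma/(4q)$. For one of them, say $[\sigma-\varepsilon,\sigma+\varepsilon]$, the indices $n_-=n(\sigma+\varepsilon)$ and $n_+=n(\sigma-\varepsilon)$ satisfy
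$$n_+-n_-\le\frac{2G}{\gamma q}.$$
Put $n_0=n(\sigma)\in[n_-,n_+]$. For $n>n_+$, the maximizing properties of $n_+$ and $n_0$ give
$$\alpha_ne^{-\sigma n}\le e^{-\varepsilon(n-n_+)}\alpha_{n_+}e^{-\sigma n_+}\le e^{-\varepsilon(n-n_+)}\alpha_{n_0}e^{-\sigma n_0}.$$
The analogous bound holds for $n<n_-$. Therefore
$$\alpha_ne^{-\sigma n}\le N^{-3}\alpha_{n_0}e^{-\sigma n_0}\qquad\text{for }n\notin I:=[\,n_--3L/\varepsilon,\ n_++3L/\varepsilon\,].$$
The length of $I$ is at most $2G/(\gamma q)+24Lq/\gamma\le50\sqrt{GL}/\gamma$.

Neither $I$ nor $n_0$ depends on $\Omega$. So, except with probability $p+50M\sqrt{GL}/(K\Gamma)$, we have $n_0\notin\Omega$ and $|\Omega\cap I|<K$. In that case, take $f$ from Lemma 8 with $Z=\Omega\cap I$, and put $y_n=e^{-\sigma n}f(n)$. Then $\mathbf y\in\mathcal Y^-$ and
$$\sum_{n\in\Omega}\alpha_n|y_n|\le N^{-1}\alpha_{n_0}|y_{n_0}|,$$
which violates (16). Since $\Gamma^2/G=\max\{\Gamma,\Gamma^2/A\}\ge(1+\Gamma+\Gamma^2/A)/3$, this proves (18). ∎
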